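# Optimal Rates for Learning Source Weights under Block-Wise Missing Modalities

Claude

*Autonomous unpublished manuscript*

## Abstract

When auxiliary studies observe different modalities, one can combine them by giving each study a single weight and renormalizing these weights, modality by modality, over the studies that are present. Pal and Gu (2026) use this rule for the prior mean of ProjectionTL. The rule replaces the convex hull of the sources by a non-convex set, so classical aggregation theory no longer applies. We determine the minimax cost of competing with the best weight vector, up to universal constants, for every sample size $n$, number of sources $K$, number of modalities $M$ and signal-to-noise ratio. No condition is placed on the design or the missingness pattern, and one tuning-free estimator is optimal in all regimes. The cost is $O(K/n)$ whenever $M=O(K)$. With more modalities, a factor $\log(M/K)$ appears and saturates at a level that we identify; for unbounded sources the cost can reach $K^2/n$. We also show that a Dirichlet prior with concentration parameters bounded away from zero can lose a factor $K$, even under monotone missingness and an orthogonal design. Concentrations of order $1/K$, with a tempered likelihood, reduce this loss to a logarithm.

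## 1 Introduction

Cohorts in a multi-center study seldom measure the same things. One may have imaging and gene expression, another imaging alone. A small target study that has measured everything would like to combine the models fitted in these cohorts, and it must decide from its own data how far to trust each one. Our aim is to find the statistical price of that decision.

With complete sources this is convex aggregation. Its optimal rate is $K/n$ for $K\le\sqrt n$ and $\{n^{-1}\log(1+K/\sqrt n)\}^{1/2}$ beyond (Tsybakov, 2003; Bunea et al., 2007), and Yang and Dunson (2014) attained it with a Dirichlet prior. For incomplete sources, Pal and Gu (2026, Section 2.4.1) keep one Dirichlet vector $\eta=(\eta_0,\dots,\eta_K)$ and center the $j$th target coefficient at
$$
\mu_j(\eta)=\frac{\sum_{k\text{ observes }j}\eta_k b_{kj}}{\eta_0+\sum_{k\text{ observes }j}\eta_k},\tag{1}
$$
where $b_{kj}$ is a calibrated source coefficient and $\eta_0$ is a no-borrow weight. Their stated guarantee of beneficial transfer concerns a prior mean that is linear in $\eta$, and it does not track $K$.

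General theory gives only partial answers for (1). Fitting separate weights in each modality costs up to $KM/n$. Covering bounds for images of rational maps contain logarithms of the degree and of the ambient dimension (Zhang and Kileel, 2023). Global entropy methods leave a factor $\log(n/K)$ even for $K$-parameter classes (Rakhlin et al., 2017). These bounds do not show which factors are necessary.

The closest earlier work is on online prediction with specialists (Freund et al., 1997; Devaine et al., 2013). It uses the same renormalized comparator, but multiplies each round's regret by the denominator in (1). This linearizes the problem and leads to bounds logarithmic in $K$. Kleinberg et al. (2010) compete online with priority orders, which are limits of the weights in (1). Work on regression with block-wise missing covariates uses incomplete individual records or moment equations to estimate a shared parameter (Zhao et al., 2023; Risebrow and Berrett, 2026). Here the sources are arbitrary fixed predictors, and the loss is ordinary squared error.

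We make three contributions. First, we obtain the optimal rate of aggregation for (1) in every regime; at $M=1$ it reduces to the classical rate. Second, we give an oracle inequality for each missingness pattern that needs no boundedness or identifiability condition. Third, we show how the scale of the Dirichlet parameters affects the posterior under renormalization. To our knowledge, the first result is the first matching pair of upper and lower bounds for this class.

Section 2 defines the problem and the estimator, Section 3 states the results, and Section 4 discusses their limits. All proofs are in Supplements A–D.

## 2 Methodology

### 2.1 Problem Setup and Notation

The target sample is $Y=f+\xi\in\mathbb R^n$, where $\xi\sim\mathcal N(0,\sigma^2I_n)$. The main example is $f=X\beta^0$, but $f$ need not have this form. The fixed design $X=(X^{(1)},\dots,X^{(M)})$ has $M$ modality blocks of arbitrary sizes.

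Let $\mathcal K_m\subseteq\{1,\dots,K\}$ be the set of sources observing modality $m$, and put $\mathcal K_m^+=\mathcal K_m\cup\{0\}$. Source $k\in\mathcal K_m$ reports a coefficient block $b_k^{(m)}$. We treat these blocks as fixed, as they are in the cross-fitted calibration of Pal and Gu (2026). Define
$$
f_{km}=X^{(m)}b_k^{(m)}\quad(k\in\mathcal K_m),\qquad f_{km}=0\quad(k\notin\mathcal K_m,\text{ including }k=0).
$$
The sets $\mathcal K_m$ and vectors $f_{km}$ form the *dictionary*. Norms without a subscript are Euclidean, and $c,C$ denote positive universal constants that may change from line to line.

### 2.2 Renormalized Source Weights

For $\eta\in(0,\infty)^{K+1}$, set
$$
d_m(\eta)=\sum_{k\in\mathcal K_m^+}\eta_k,\qquad w_{km}(\eta)=\frac{\eta_k\,\mathbb I(k\in\mathcal K_m^+)}{d_m(\eta)},\qquad F(\eta)=\sum_{m,k}w_{km}(\eta)f_{km}.
$$
Then $F(\eta)=X\mu(\eta)$, and rescaling $\eta$ does not change it. Let $\mathcal F$ be the closure of $\{F(\eta)\}$. This set is compact and in general not convex. The regret of an estimator $\tilde f$ is
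$$
\operatorname{Reg}(\tilde f)=\frac1n\Big\{\mathbb E\|\tilde f-f\|^2-\min_{g\in\mathcal F}\|g-f\|^2\Big\}.
$$

### 2.3 A Tuning-Free Aggregate

We apply the star algorithm of Audibert (2007) to $\mathcal F$:
$$
\hat g\in\arg\min_{g\in\mathcal F}\|Y-g\|,\qquad
\hat f\in\arg\min\big\{\|Y-h\|:\ h=\lambda\hat g+(1-\lambda)g,\ g\in\mathcal F,\ \lambda\in[0,1]\big\}.\tag{2}
$$
Ties are broken measurably. The estimator averages two prior means of the form (1). It uses neither $\sigma$ nor any bound on the sources.

## 3 Theoretical Results

This section gives the optimal rate, a bound for each missingness pattern, and the behavior of the Dirichlet posterior.

### 3.1 Optimal Rate of Aggregation

A *patchwork* is a vector $\sum_m\pm f_{k(m),m}$, formed by choosing one source and one sign in each modality.

**Assumption 1 (Bounded predictions).** The vector $f$ and every patchwork have norm at most $\sqrt nL$.

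For $M=1$ this is the usual boundedness condition of convex aggregation. We allow $L=\infty$, in which case nothing is assumed. Put $R=nL^2/\sigma^2$ and define
$$
\mathcal R=\sup_{\text{dictionary}}\ \inf_{\tilde f}\ \sup_f\ \operatorname{Reg}(\tilde f).
$$
The suprema are subject to Assumption 1, with at most $K$ sources and $M$ modalities.

**Theorem 1 (Optimal rate for renormalized weights).** *Let*
$$
N=\min\Big\{\frac MK,\ \frac RK,\ K\log(2+R),\ 2^K\Big\},
$$
$$
\Psi=\min\Big\{n,\ \ R,\ \ \sqrt{RM\log\Big(2+\frac K{\sqrt{RM}}\Big)},\ \ K\log(2+N)\Big\}.
$$
*For all $n,K,M\ge1$ and $R\in(0,\infty]$,*
$$
c\,\frac{\sigma^2\Psi}n\le\mathcal R\le C\,\frac{\sigma^2\Psi}n .
$$
*The estimator (2) attains the upper bound. The lower bound holds even when $f$ is known to lie in $\mathcal F$.*

For $L=\sigma=1$, the main regimes are as follows.

| Regime | Optimal regret, up to constants |
|---|---|
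| $M\le K\le\sqrt{nM}$ | $K/n$ |
| $K>\sqrt{nM}$ | $\min\big\{1,\sqrt{(M/n)\log(2+K/\sqrt{nM})}\big\}$ |
| $\log n\le K\le\min(M,n)$ | $(K/n)\log\{2+\min(M,n,K^2)/K\}$ |
| $\min(K,M)\ge n$ | $1$ |

In the first row, the nonlinear class is no harder to learn than a linear space of dimension $K$. In the second, the classical elbow moves from $\sqrt n$ to $\sqrt{nM}$.

The third row has no analogue for complete sources: the cost exceeds the number of parameters by an unbounded factor. When $L=\infty$, $M=2^K$ and $n\ge K^2$, the rate is as large as $\sigma^2K^2/n$.

The worst case in Theorem 1 is taken over patterns. For a given pattern, let $B$ be the number of maximal linearly independent subfamilies of the distinct indicator vectors $\mathbf 1_{\mathcal K_m^+}\in\mathbb R^{K+1}$.

**Theorem 2 (Oracle inequality for a given pattern).** *For every dictionary and every $f\in\mathbb R^n$,*
$$
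\operatorname{Reg}(\hat f)\le C\sigma^2\,\frac{K+\log B}n\le C'\sigma^2\,\frac Kn\log\Big(2+\frac{M'}K\Big),
$$
*where $M'\le\min(M,2^K)$ is the number of distinct sets $\mathcal K_m$ and $C'$ is universal.*

Monotone missingness has $M'\le K+1$, so its cost is always $O(\sigma^2K/n)$.

These bounds pass directly to a sparse projection. Suppose $f=X\beta^0$ with $\beta^0$ being $s_0$-sparse, and $\|Xv\|^2\ge n\kappa^2\|v\|^2$ for all $2s_0$-sparse $v$. Let $\tilde\beta$ minimize $\|\hat f-Xu\|$ over $s_0$-sparse $u$. The triangle inequality gives $\|X(\tilde\beta-\beta^0)\|\le2\|\hat f-f\|$, so under Assumption 1,
$$
\mathbb E\|\tilde\beta-\beta^0\|^2\le4\kappa^{-2}(\rho+C\sigma^2\Psi/n),\qquad\rho=\inf_\eta n^{-1}\|X\{\beta^0-\mu(\eta)\}\|^2 .
$$
The corresponding bound of Pal and Gu (2026), for their $\ell_1$ projection, multiplies the discrepancy by $s_0$ and requires tuning that depends on it.

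Our lower bound for the factor $\log(2+N)$ uses collinear modalities. The next result shows that an unbounded factor remains without collinearity.

**Proposition 1 (Orthogonal modalities).** *Suppose that*
$$
J=\big\lfloor\min\{M/K,\ n/K,\ K/2,\ \tfrac16\log(R/K)\}\big\rfloor\ge16 .
$$
*There is a dictionary satisfying Assumption 1, with one covariate per modality and $X^{\mathrm T}X=nI$, for which*
$$
\inf_{\tilde f}\sup_{f\in\mathcal F}\operatorname{Reg}(\tilde f)\ge c\,\sigma^2K\log J/n .
$$

This matches Theorem 1 whenever $M/K$ is the smallest of the four terms defining $J$.

### 3.2 Behavior of the Dirichlet Posterior

Stage 1 of ProjectionTL uses the hierarchy
$$
\eta\sim\operatorname{Dirichlet}(\theta_0,\dots,\theta_K),\qquad\beta\mid\eta\sim\mathcal N\{\mu(\eta),\sigma^2\tau^{-1}I\},\tag{3}
$$
where $\theta_0=1$ by default and the other $\theta_k$ are cosine similarities with a positive floor. We take $\sigma$ as known and consider large $\tau$, the regime in which transfer is expected to help.

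**Theorem 3 (Scale of the concentration parameters).**

*(a) Let $\underline\theta\in(0,1]$ and $n\ge K\ge64/\underline\theta$. There are a monotone pattern with $M=K$, a design with $X^{\mathrm T}X=nI_K$, source coefficients and a target $\beta^0=\mu(\eta^0)$ with the following property. For all $\tau\in[n,\infty]$ and all $\theta_k\in[\underline\theta,1]$, possibly data-dependent, the posterior mean $\bar\beta$ under (3) satisfies*
$$
\operatorname{Reg}(X\bar\beta)=\mathbb E\|\bar\beta-\beta^0\|^2\ge c\,\underline\theta\,\sigma^2K^2/n .
$$

*(b) Let Assumption 1 hold with $R<\infty$, and let $\pi$ be the Dirichlet prior with all $\theta_k=1/(K+1)$. Let $\bar f$ be the mean of $F(\eta)$ under the measure proportional to $\exp\{-\|Y-F(\eta)\|^2/(4\sigma^2)\}\,\pi(d\eta)$. For every pattern,*
$$
\operatorname{Reg}(\bar f)\le C\sigma^2K\log(2+K+R)/n .
$$

In (a) the model is correctly specified, and target-only least squares has risk $\sigma^2K/n$. The posterior therefore shows negative transfer by a factor of order $\underline\theta K$. The population cosines in the example are $k^{-1/2}$, so using them without a floor still loses a factor of order $\sqrt K$.

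The cause is that renormalization makes very small weights matter. The true weights in the example are $\eta_k^0=2^{-k}$, and the prior strongly penalizes such decay. Yang and Dunson (2014) introduced small concentrations to favor sparse weights. In (b) they serve to make weights of widely different sizes inexpensive.

## 4 Discussion

Renormalizing one weight vector over the available sources keeps the parametric cost $K/n$ as long as the number of distinct availability sets is $O(K)$. Finer missingness has an additional cost, which Theorem 1 determines. For Bayesian implementations, Theorem 3 suggests keeping the total Dirichlet concentration bounded as sources are added.

The results have several limits. The estimator (2) solves a non-convex problem, and we do not claim that it runs in polynomial time. The $K^2/n$ regime requires exponentially many modalities and a doubly exponential signal-to-noise ratio. For orthogonal designs, Proposition 1 does not always match the upper bound. For example, when $R=n=M=K^2$, the extra factor lies between $\log\log K$ and $\log K$, and we have not determined it. Finally, we treat the calibrated sources as fixed and report no numerical study.

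## Supplement A: Preliminary Lemmas

Write $\Lambda=\sqrt nL=\sigma\sqrt R$. By convexity, Assumption 1 implies
$$
\Big\|\sum_{m,k}x_{km}f_{km}\Big\|\le\Lambda\max_m\sum_k|x_{km}|.\tag{4}
$$
For positive integers $a,D,t$, the inequality $1+Dt/a\le4D\{1+t/(4a)\}$ gives
$$
\log\binom{Dt+a}a\le a\log\{e(1+Dt/a)\}\le a\log(4eD)+t/4.\tag{5}
$$
For sets $\mathcal G,\mathcal V\subseteq\mathbb R^n$, define
$$
\mathcal H(\mathcal G)=\{\lambda g_1+(1-\lambda)g_2-g_3:\ g_i\in\mathcal G,\ \lambda\in[0,1]\},
$$
$$
\mathcal C(\mathcal G)=\mathbb E\sup_{h\in\mathcal H(\mathcal G)}\Big\{2\langle\xi,h\rangle-\frac{\|h\|^2}9\Big\},\qquad
\mathcal W(\mathcal V)=\mathbb E\sup_{v\in\mathcal V\setminus\{0\}}\frac{\langle\xi,v\rangle^2}{\|v\|^2}.
$$
Maximizing over $\|h\|$ shows that $\mathcal C(\mathcal G)\le9\,\mathcal W\{\mathcal H(\mathcal G)\}$.

If a map $P:\mathcal H(\mathcal F)\to\mathcal V$ satisfies $\|h-Ph\|\le\delta$, then $\|h\|^2\ge\|Ph\|^2/2-\delta^2$. Hence
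$$
\mathcal C(\mathcal F)\le18\,\mathcal W(\mathcal V)+\delta^2/9+2\,\mathbb E\sup_h\langle\xi,h-Ph\rangle.\tag{6}
$$

The first lemma is the fixed-design form of an inequality of Liang et al. (2015).

**Lemma A.1 (Star inequality).** *$n\operatorname{Reg}(\hat f)\le\mathcal C(\mathcal F)$.*

*Proof.* Fix $g\in\mathcal F$. Let $q(h)=\|Y-h\|^2$ and $\Delta=q(g)-q(\hat f)$. The midpoint of $g$ and $\hat g$ is a candidate in (2), and $q(\hat g)\le q(g)$. Thus $q(\hat f)\le q(g)-\|g-\hat g\|^2/4$, which gives $\|g-\hat g\|\le2\sqrt\Delta$.

Since $\hat f$ minimizes $q$ on the segment $[\hat f,\hat g]$, we also have $\|\hat g-\hat f\|^2\le q(\hat g)-q(\hat f)\le\Delta$. Therefore $\Delta\ge\|\hat f-g\|^2/9$. Now take expectations in
$$
\|\hat f-f\|^2-\|g-f\|^2=2\langle\xi,\hat f-g\rangle-\Delta,
$$
noting that $\hat f-g\in\mathcal H(\mathcal F)$. ∎

Let $H_{\mathcal G}(t)$ be the dimension of the space of polynomials of degree at most $t$, restricted to $\mathcal G$. The next lemma uses tensor powers in the manner of Barvinok (2003).

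**Lemma A.2 (Complexity from a dimension count).** *If $H_{\mathcal G}(t)\le e^t$ for an integer $t\ge1$, then $\mathcal W\{\mathcal H(\mathcal G)\}\le4e^3\sigma^2t$.*

*Proof.* Let $u_1,\dots,u_Q$ be an orthonormal basis of $\operatorname{span}\{h^{\otimes t}:h\in\mathcal H(\mathcal G)\}$. The number $Q$ is the dimension of the space of degree-$t$ forms restricted to $\mathcal H(\mathcal G)$. Evaluated at $\lambda g_1+(1-\lambda)g_2-g_3$, such a form is a combination of products $\lambda^jP_1(g_1)P_2(g_2)P_3(g_3)$, with $j\le t$ and $\deg P_i\le t$. Hence $Q\le(t+1)e^{3t}$.

Let $\zeta=(\xi+i\xi')/(\sqrt2\sigma)$, where $\xi'$ is an independent copy of $\xi$. By Cauchy–Schwarz, every $h\in\mathcal H(\mathcal G)$ satisfies
$$
|\langle\zeta,h\rangle|^{2t}=|\langle\zeta^{\otimes t},h^{\otimes t}\rangle|^2\le\|h\|^{2t}\sum_{a=1}^Q|\langle\zeta^{\otimes t},u_a\rangle|^2 .
$$
In the complex Wick formula, the only nonzero pairings match the $t$ copies of $\zeta$ to the $t$ copies of $\bar\zeta$. Each $u_a$ is a symmetric unit tensor, so $\mathbb E|\langle\zeta^{\otimes t},u_a\rangle|^2=t!$.

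Finally, $\langle\xi,h\rangle^2\le2\sigma^2|\langle\zeta,h\rangle|^2$. Jensen's inequality gives $\mathcal W\{\mathcal H(\mathcal G)\}\le2\sigma^2(t!\,Q)^{1/t}\le4e^3\sigma^2t$. ∎

**Lemma A.3 (Bounded range of weights).** *Let $R<\infty$ and $0<\epsilon\le1/2$. Every $g\in\mathcal F$ is within $2\epsilon\Lambda$ of $F(\eta')$ for some $\eta'\in[(\epsilon/K)^K,1]^{K+1}$.*

*Proof.* By compactness we may assume $g=F(\eta)$. Sort the weights in decreasing order and scale the largest to one. Form $\eta'$ by raising every consecutive ratio smaller than $\epsilon/K$ to $\epsilon/K$.

Fix $m$ and divide the weights in $\mathcal K_m^+$ by the largest of them. Each resulting ratio is either unchanged, or at most $\epsilon/K$ for both $\eta$ and $\eta'$. The two ratio vectors $u,u'$ thus satisfy $\|u-u'\|_1\le\epsilon$ and $\|u\|_1\ge1$. Now apply (4) together with
$$
\big\|u/\|u\|_1-u'/\|u'\|_1\big\|_1\le2\|u-u'\|_1/\|u\|_1.\tag{7}
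$$
∎

## Supplement B: Upper Bounds

### B.1 Proof of Theorem 2

Merge modalities with the same $\mathcal K_m$, so that the linear forms $d_1,\dots,d_{M'}$ are distinct. A polynomial of degree at most $t$ in $F(\eta)$ is a polynomial of degree at most $t$ in the $w_{km}$. Since $\sum_kw_{k1}=1$, we may take it to be homogeneous of degree $t$. It is then a combination of terms
$$
\eta^\alpha\prod_md_m^{-a_m},\qquad|\alpha|=|a|=t.
$$

We reduce the denominators by partial fractions, as in Brion and Vergne (1999). Suppose the forms with $a_m>0$ are linearly dependent. Solve a relation among them for its smallest index, obtaining $d_{m_0}=\sum_{m>m_0}c_md_m$. Multiplying by $1=\sum_{m>m_0}c_md_m/d_{m_0}$ replaces $a$ by the vectors $a+e_{m_0}-e_m$ with $c_m\neq0$. These are nonnegative, have the same sum, and are lexicographically larger.

The process therefore terminates, leaving only denominators supported on linearly independent families. Each such family lies in one of the $B$ maximal ones, which have at most $K+1$ members. Counting numerators and denominators and using (5),
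$$
\log H_{\mathcal F}(t)\le\log B+2\log\binom{t+K}K\le\log B+2K\log(4e)+t/2 .
$$
This is at most $t$ for $t=\lceil2\log B+4K\log(4e)\rceil$. Lemmas A.1 and A.2 give the first inequality. The second follows from $B\le\max_{j\le K+1}\binom{M'}j$. ∎

For the rest of Supplement B, assume $R<\infty$ unless stated otherwise.

### B.2 The Bound $\mathcal C(\mathcal F)\le C\sigma^2K\log(2+R/K)$

*Step 1: a probability measure on modalities.* We adapt an argument of Pisier (1986). Let $z=\sum_mz_m$ be a patchwork of maximal norm; we may assume $z\ne0$. Changing the sign of $z_m$ cannot increase the norm, so $\nu_m=\langle z_m,z\rangle/\|z\|^2$ defines a probability vector.

For a set $S$ of modalities, let $y=\sum_{m\in S}\sum_kx_{km}f_{km}$ with $\sum_k|x_{km}|\le1$, and let $z'=\sum_{m\notin S}z_m$. By maximality and convexity, $\|z'\pm y\|\le\|z\|$, so $\|z'\|^2+\|y\|^2\le\|z\|^2$. Also
$$
\|z'\|\ge\langle z',z\rangle/\|z\|=\{1-\nu(S)\}\|z\|.
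$$
Thus $\|y\|^2\le2\Lambda^2\nu(S)$.

Given $\eta,\eta'$, put $\Delta_{km}=w_{km}(\eta)-w_{km}(\eta')$ and $a_m=\sum_k|\Delta_{km}|\le2$. Then
$$
F(\eta)-F(\eta')=\int_0^2\sum_{m:\,a_m>u}\sum_k\frac{\Delta_{km}}{a_m}f_{km}\,du.
$$
The bound on $\|y\|$ and Cauchy–Schwarz give
$$
\|F(\eta)-F(\eta')\|^2\le4\Lambda^2\sum_m\nu_ma_m.\tag{8}
$$

*Step 2: entropy.* Let $0<\epsilon\le1$, and take $Q\ge2$ weight vectors whose images are pairwise more than $\epsilon\Lambda$ apart. We use random sampling as in Dudley (1978).

For $i=1,\dots,T$, independently draw $m_i\sim\nu$ and standard exponential variables $E_{i0},\dots,E_{iK}$. Let $k_i(\eta)$ be the almost surely unique minimizer of $E_{ik}/\eta_k$ over $k\in\mathcal K_{m_i}^+$. Given $m_i$, its law is $w_{\cdot m_i}(\eta)$. For two of our vectors, the coupling inequality and (8) give
$$
\mathbb P\{k_i(\eta)\ne k_i(\eta')\}\ge\tfrac12\sum_m\nu_ma_m>\epsilon^2/8 .
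$$
With $T=\lceil16\epsilon^{-2}\log Q\rceil$, a union bound yields a realization in which all $Q$ sequences $(k_i)_{i\le T}$ are distinct.

Distinct sequences also have distinct count vectors $(\#\{i:k_i=k\})_{k=0}^K$. To see this, let $(k_i)\neq(k_i')$ come from $\eta$ and $\eta'$. Optimality for $\eta$ gives
$$
\prod_iE_{ik_i}/\eta_{k_i}<\prod_iE_{ik_i'}/\eta_{k_i'}.
$$
If the counts agree, the weights cancel and $\prod_iE_{ik_i}<\prod_iE_{ik_i'}$. Optimality for $\eta'$ gives the reverse inequality, a contradiction.

Hence $Q\le\binom{T+K}K$. Applying (5) with $D=\lceil16\epsilon^{-2}\rceil$ and $t=\lceil\log Q\rceil$ yields $\log Q\le CK\log(e/\epsilon)$.

*Step 3: conclusion.* Discretizing $\lambda$ as well, $\mathcal H(\mathcal F)$ has $u$-nets of log-cardinality at most $CK\log(e\Lambda/u)$ for $u\le\Lambda$. Let $\delta=\min(\Lambda,\sigma\sqrt K)$, let $\mathcal V$ be such a $\delta$-net, and let $P$ be a nearest-point map.

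The Gaussian maximal inequality gives $\mathcal W(\mathcal V)\le C\sigma^2K\log(e\Lambda/\delta)$. The set $\{h-Ph\}$ has radius at most $\delta$, and its $u$-entropy is at most $CK\log(e\Lambda/u)$ for $u\le\delta$. By Dudley's entropy integral,
$$
\mathbb E\sup_h\langle\xi,h-Ph\rangle\le C\sigma\delta\sqrt{K\log(e\Lambda/\delta)}.
$$
Since $\log(e\Lambda/\delta)\le C\log(2+R/K)$, the claim follows from (6). ∎

### B.3 The Bound $\mathcal C(\mathcal F)\le C\sigma^2K\log\{2+K\log(2+R)\}$

Let $\epsilon=2^{-K}/(2+R)$ and $D=\lceil\log_2(1/\epsilon)\rceil$. Cover the cube in Lemma A.3 by $Q\le\{1+K\log_2(K/\epsilon)\}^{K+1}$ dyadic boxes $\prod_k(\bar\eta_k/2,\bar\eta_k]$.

On one box, $r_m=1-d_m(\eta)/d_m(\bar\eta)$ lies in $[0,1/2)$. The function
$$
\tilde w_{km}=w_{km}(1-r_m^D)=\frac{\eta_k\,\mathbb I(k\in\mathcal K_m^+)}{d_m(\bar\eta)}\sum_{i<D}r_m^i
$$
is a polynomial of degree at most $D$ in $\eta$. Let $\tilde{\mathcal F}$ be the set of vectors $\sum\tilde w_{km}f_{km}$ obtained from all the boxes. By Lemma A.3 and (4), every point of $\mathcal F$ is within $3\epsilon\Lambda$ of a point of $\tilde{\mathcal F}$. Moreover,
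$$
H_{\tilde{\mathcal F}}(t)\le Q\binom{Dt+K+1}{K+1}.
$$
By (5), this is at most $e^t$ for some $t\le CK\log\{2+K\log(2+R)\}$.

Apply (6) with $\mathcal V=\mathcal H(\tilde{\mathcal F})$ and $\delta=6\epsilon\Lambda\le6\sigma2^{-K}$. Lemma A.2 bounds the first term. Both $\mathcal F$ and $\tilde{\mathcal F}$ lie in the span of the $K2^K$ vectors $\sum_{m:\mathcal K_m=S}f_{km}$, indexed by $k$ and $S\subseteq\{1,\dots,K\}$. The last term of (6) is therefore at most $2\delta\sigma\sqrt{K2^K}\le12\sigma^2$. ∎

### B.4 Many Sources

We show that, for every integer $q$ with $M\le q\le K$,
$$
\mathcal C(\mathcal F)\le C\sigma^2\{q\log(eK/q)+RM/q\}.\tag{9}
$$
Fix $\eta$ and put $w_k^*=\max_mw_{km}$, omitting sources with $w_k^*=0$. The main step is the inequality
$$
\sum_k\frac1{w_k^*}\Big\|\sum_mw_{km}f_{km}\Big\|^2\le e^2\Lambda^2.\tag{10}
$$

To prove (10), equip $\{0,\dots,K\}\times(0,1)$ with the product of counting and Lebesgue measure. Each set $\Omega_m=\{(k,u):u<w_{km}\}$ has measure one. Define
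$$
\varphi_m(k,u)=f_{km}\,\mathbb I\{(k,u)\in\Omega_m\},\qquad\varphi=\sum_m\varphi_m,\qquad V=\int\|\varphi\|^2 .
$$
Since $\int_0^{w_k^*}\varphi(k,u)\,du=\sum_mw_{km}f_{km}$, Cauchy–Schwarz bounds the left side of (10) by $V$.

Let $(s_i)$ be a unit-rate Poisson process on this space, with independent uniform signs $\chi_i$. Put
$$
Z=\sum_m\mathbb I\{\Omega_m\text{ contains exactly one }s_i\}\sum_i\chi_i\varphi_m(s_i),\qquad Z'=\sum_i\chi_i\varphi(s_i).
$$
Then $Z$ is a patchwork, and $\mathbb E\|Z'\|^2=V$. Each indicator equals one with probability $e^{-1}$, and on that event the single point is uniform on $\Omega_m$. Averaging over the signs first gives
$$
\mathbb E\langle Z,Z'\rangle=e^{-1}\sum_m\int\langle\varphi_m,\varphi\rangle=V/e.
$$
Hence $V/e\le\Lambda\sqrt V$, which proves (10).

We now use Maurey's sampling method (Pisier, 1981). Let $S=\sum_{k\ge1}w_k^*\le M$; if $S=0$ there is nothing to prove. Draw $k\ge1$ with probability $w_k^*/S$ and set $U=(S/w_k^*)\sum_mw_{km}f_{km}$. Then $\mathbb EU=F(\eta)$, and (10) gives $\mathbb E\|U\|^2\le e^2M\Lambda^2$. The average of $q$ independent copies of $U$ lies in
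$$
\mathcal G_q=\Big\{\sum_{m}\sum_{k\ge1}x_kz_mf_{km}:\ x\in\mathbb R^K,\ \|x\|_0\le q,\ z\in\mathbb R^M\Big\},
$$
with $z_m=1/d_m(\eta)$.

Do this independently for $g_1,g_2,g_3$. Every $h$ in a dense subset of $\mathcal H(\mathcal F)$ is then the mean of a random $\tilde h\in\mathcal H(\mathcal G_q)$ with $\mathbb E\|\tilde h\|^2\le\|h\|^2+2e^2M\Lambda^2/q$. Averaging over $\tilde h$ for fixed $\xi$ gives
$$
\mathcal C(\mathcal F)\le\mathcal C(\mathcal G_q)+CM\Lambda^2/q.
$$
Finally, $H_{\mathcal G_q}(t)\le\binom Kq\binom{t+q}q\binom{t+M}M$. By (5), this is at most $e^t$ for some $t\le Cq\log(eK/q)$. Lemma A.2 yields (9). ∎

### B.5 Proof of the Upper Bound in Theorem 1

We bound $n\operatorname{Reg}(\hat f)/\sigma^2$ by a multiple of each term of $\Psi$.

- It is at most $9n$, because $\mathcal W(\mathbb R^n)=n\sigma^2$.
- It is at most $4R$, because $\|\hat f\|\le\Lambda$ and $\|f\|\le\Lambda$.
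- It is at most $CK\log(2+N)$, by B.1–B.3.

For $R=\infty$, the first bound and B.1 already suffice.

For the remaining term, put $x=K/\sqrt{RM}$, $l=\log(2+x)$, $A=\sqrt{RMl}$ and $q_0=\sqrt{RM/l}$. There are three cases.

- If $q_0<M$, then $R<A$.
- If $q_0>K$, then $A=q_0l>K\log2$. Hence $K\log(2+N)\le K+\min(M,R)\le CA$.
- Otherwise, use (9) with $q=\lceil q_0\rceil\le2q_0$. Since $\log(eK/q)\le\log(ex\sqrt l)\le Cl$, the resulting bound is at most $CA$. ∎

## Supplement C: Lower Bounds

Any array $(f_{km})$ can be realized by taking $X^{(m)}=\sqrt nI_n$. We construct dictionaries in $\mathbb R^D$ whose patchworks have norm at most $\Lambda$ and for which $\mathcal F\supseteq\{0,a\}^D$, with $a\le\sigma$. Deleting coordinates, or padding with zeros, gives a dictionary in $\mathbb R^n$.

Under the uniform prior on this cube, each coordinate has Bayes risk at least $(a^2/4)\,\mathbb P\{\mathcal N(0,1)>1/2\}$. Therefore
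$$
n\mathcal R\ge a^2\min(D,n)/16.\tag{11}
$$

### C.1 Sources That Observe One Modality Each

Let $x=K/\sqrt{RM}$ and $\Psi_0=\min\{R,K,\sqrt{RM\log(2+x)}\}$. We prove that $n\mathcal R\ge c\sigma^2\min(n,\Psi_0)$.

Take positive integers $M_1\le M$, $t$ and $r$ with $M_1t(2^r-1)\le K$. Give each of $M_1$ modalities $t$ groups of $2^r-1$ sources that observe only that modality. Each group has its own $r$ coordinates, on which its sources predict the nonzero points of $\{0,ta\}^r$.

Different modalities share no source, so their weight vectors can be chosen separately. Put weight $1/t$ on at most one source per group and the rest on the no-borrow option. This produces $\{0,a\}^D$ with $D=M_1tr$. Patchworks have squared norm at most $M_1t^2ra^2$, so we may take $a^2=\sigma^2\min\{1,R/(M_1t^2r)\}$.

If $\Psi_0<1$, choose $M_1=t=r=1$ and apply (11). Otherwise choose
$$
r=\min\{\lfloor\Psi_0\rfloor,\lfloor\log_2(1+K/\Psi_0)\rfloor\},\quad G=\lfloor\Psi_0/r\rfloor,\quad M_1=\min(M,G),\quad t=\lfloor G/M_1\rfloor .
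$$
This uses at most $K$ sources, and $\Psi_0/4\le D\le\Psi_0$.

If $t=1$, then $M_1t^2r=D\le R$. If $t\ge2$, then $M_1=M$ and $G\ge2$, so $r=\lfloor\log_2(1+K/\Psi_0)\rfloor$. Since $K/\Psi_0\ge\max\{1,x/\sqrt{\log(2+x)}\}$, we have $r\ge c\log(2+x)$. Thus $M_1t^2r=D^2/(Mr)\le CR$.

In both cases $a^2\ge c\sigma^2$, and (11) proves the claim. This establishes the lower bound of Theorem 1 when $N$ is at most any fixed constant $N_0$.

### C.2 Many Modalities

Let $N>N_0$, with $N_0$ a sufficiently large universal constant. Then $K\ge\log_2N$ is also large. Let $J=2^r$ be the largest power of two not exceeding $N^{1/5}$, and list $\{0,\sigma\}^r$ as $\gamma_0=0,\gamma_1,\dots,\gamma_{J-1}$.

Designate $G=\lfloor K/2\rfloor$ sources as *active*. Active source $j$ has its own $r$ coordinates and its own modalities $(j,1),\dots,(j,J-1)$. This uses at most $KN\le M$ modalities. On modality $(j,i)$ it predicts a vector $u_i\in\mathbb R^r$, placed in its coordinates.

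The remaining sources, called *anchors*, predict zero and affect only the denominators. Patchworks have squared norm at most $K(\sum_i\|u_i\|)^2$. We arrange that $\mathcal F$ contains $(\gamma_{x_1},\dots,\gamma_{x_G})$ for all $x_j\in\{0,\dots,J-1\}$.

*Case 1: $N\le K^4$.* Here $J\le K^{4/5}\le K/2$. For $1\le i<J$, let anchor $i$ observe the modalities $(j,i)$ for all $j$, and put $u_i=\gamma_i-\gamma_{i-1}$.

Set $\eta_0=1$, give anchor $i$ weight $T^{2i}$, and give active source $j$ weight $T^{2x_j+1}$. As $T\to\infty$, the share of source $j$ in modality $(j,i)$ tends to $\mathbb I(i\le x_j)$. Its total contribution telescopes to $\gamma_{x_j}$. Squared patchwork norms are at most $KJ^2r\sigma^2\le KN\sigma^2\le\Lambda^2$.

*Case 2: $N>K^4$.* Use $r\le K/5$ anchors with weights $1,2,\dots,2^{r-1}$, and set $\eta_0=1$. Let $(j,i)$ be observed by the anchors that appear in the binary expansion of $i$. If source $j$ has weight $x$, its share in $(j,i)$ is $x/(x+i+1)$. The value $x=0$ is obtained as a limit and gives $\gamma_0$.

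The matrix $A=\{x/(x+i+1)\}_{1\le x,i<J}$ is a row-scaled Cauchy matrix, so it is invertible. With $u_i=\sum_x(A^{-1})_{ix}\gamma_x$, weight $x$ produces $\gamma_x$.

Clearing denominators shows that $|\det A|\ge(2J)^{-J^2}$. By Cramer's rule, the entries of $A^{-1}$ are at most $J!\,(2J)^{J^2}$ in absolute value. Squared patchwork norms are therefore at most
$$
\sigma^2N^{1/4}\exp(CJ^2\log J)\le\sigma^2e^{\sqrt N}\le\Lambda^2,
$$
where the last step uses $\log(2+R)\ge N/K>N^{3/4}$.

In both cases (11) applies with $a=\sigma$ and $D=Gr\ge cK\log(2+N)$. This completes the proof of Theorem 1. ∎

### C.3 Proof of Proposition 1

Use $G=\lfloor K/4\rfloor\ge8$ pairs of sources $(j,j')$ and $J$ anchors. For $1\le i\le J$, modality $(j,i)$ is observed by $j$, $j'$ and anchor $i$. Its design column is $\sqrt n\,e_{ji}$, where the $e_{ji}$ are orthonormal. Source $j$ predicts $a16^ie_{ji}$, with $a^2=\sigma^2\log J/64$, and all other predictions are zero. Squared patchwork norms are at most $2Ga^216^{2J}\le\sigma^2Ke^{6J}\le\Lambda^2$.

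For $x\in\{1,\dots,J\}^G$, set $\eta_0=1$. Give anchor $i$ weight $16^{2i}$, source $j$ weight $16^{x_j}$, and source $j'$ weight $16^{2x_j}$. The $(j,i)$ coordinate of $F$ is then
$$
\frac{a\,16^{i+x_j}}{1+16^{x_j}+16^{2x_j}+16^{2i}}.
$$
It is at least $a/4$ when $i=x_j$, and it is always at most $a16^{-|i-x_j|}$. So block $j$ has squared norm at most $2a^2$, and changing $x_j$ moves the block by at least $3a/16$.

A Hamming ball of radius $G/2$ contains at most $2^GJ^{G/2}$ points. Since $J\ge16$, greedy packing gives at least $J^{G/4}$ vectors $x$ that differ pairwise in more than $G/2$ places. Their images are at squared distance at least $cGa^2$. The pairwise Kullback–Leibler divergences are at most $4Ga^2/\sigma^2=G\log J/16$. Fano's inequality bounds the maximal value of $\mathbb E\|\tilde f-f\|^2$ below by $cGa^2$. ∎

## Supplement D: Proof of Theorem 3

*(a)* Let each modality be one covariate, with $X^{\mathrm T}X=nI_K$. Source $k$ observes modalities $1,\dots,k$ and reports $b_{km}=\ell\,\mathbb I(m=k)$, where
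$$
\ell^2=\frac{A\sigma^2}{8n},\qquad A=\underline\theta K/2\ge32.
$$
Then $\mu_m(\eta)=\ell v_m$, with $v_m=\eta_m/(\eta_0+\sum_{k\ge m}\eta_k)$. Taking $\eta_k^0=2^{-k}$ for $k\ge1$ and $\eta_0^0=2^{-K}$ gives $\beta_m^0=\ell/2$ for every $m$.

By stick-breaking, the $v_m$ are independent under the prior, with laws $\operatorname{Beta}(\theta_m,\theta_0+\sum_{k>m}\theta_k)$. For $m\le K/2$, this law is stochastically smaller than $\operatorname{Beta}(1,A)$. The prior probability of $v_m>1/8$ is thus at most $(7/8)^A$.

The sufficient statistics $y_m=X^{(m)\mathrm T}Y/n$ have true law $\mathcal N(\ell/2,\sigma^2/n)$. After $\beta$ is integrated out, the model treats them as independent $\mathcal N\{\ell v_m,\sigma^2(n^{-1}+\tau^{-1})\}$ variables. The posterior of $(v_m)$ therefore factorizes.

Since $\ell/2\ge\sigma/\sqrt n$, the event $0\le y_m\le\ell/2$ has probability at least $1/3$. On this event the likelihood of $v_m$ varies over $[0,1]$ by a factor of at most $e^{A/16}$. For $m\le K/2$, it follows that
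$$
\Pi(v_m>1/8\mid Y)\le e^{A/16}(7/8)^A\le1/8,\qquad\text{so}\qquad\mathbb E(v_m\mid Y)\le1/4 .
$$
Because $\tau\ge n$,
$$
\bar\beta_m=\frac{ny_m+\tau\ell\,\mathbb E(v_m\mid Y)}{n+\tau}\le\frac{3\ell}8,
$$
with the limiting interpretation when $\tau=\infty$. These bounds hold pointwise for all admissible $\theta$ and $\tau$, so they cover data-dependent choices. Summing over $m\le K/2$ gives
$$
\mathbb E\|\bar\beta-\beta^0\|^2\ge\lfloor K/2\rfloor\,\ell^2/192\ge c\,\underline\theta\sigma^2K^2/n .
$$

*(b)* We use the following inequality of Dalalyan and Tsybakov (2008). For $\mathcal N(0,\sigma^2I_n)$ noise, a bounded family $F(\eta)$ and a fixed prior $\pi$, the exponentially weighted mean at temperature $4\sigma^2$ satisfies
$$
\mathbb E\|\bar f-f\|^2\le\int\|F(\eta)-f\|^2\,\varrho(d\eta)+4\sigma^2\operatorname{KL}(\varrho,\pi)
$$
for every probability measure $\varrho$.

Since $F$ is scale-invariant, we may take the $\eta_k$ to be independent $\operatorname{Gamma}(\theta,1)$ variables, with $\theta=1/(K+1)$. Fix $g\in\mathcal F$, put $\epsilon=1/(2+R)$, and take $\eta'$ from Lemma A.3. Let $\varrho$ be $\pi$ conditioned on the event
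$$
\mathcal E=\{e^{-\epsilon}\eta_k'\le\eta_k\le\eta_k'\text{ for all }k\}.
$$
On $\mathcal E$, (4) and (7) give $\|F(\eta)-g\|\le4\epsilon\Lambda$. Hence
$$
\|F(\eta)-f\|^2\le\|g-f\|^2+16\epsilon\Lambda^2\le\|g-f\|^2+16\sigma^2.
$$

The density of $\log\eta_k$ is $\exp(\theta u-e^u)/\Gamma(\theta)$. On $[-K\log(K/\epsilon)-1,0]$ it is at least $\theta e^{-2}\epsilon/K$. Therefore
$$
\operatorname{KL}(\varrho,\pi)=-\log\pi(\mathcal E)\le(K+1)\log\{e^2K(K+1)\epsilon^{-2}\}\le CK\log(2+K+R).
$$
Minimizing over $g$ completes the proof. ∎
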